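\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\textsc{plane-sokoban}}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}

\title{Sokoban with Seven Polyominoes on an Empty Plane is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that block pushing is undecidable on an infinite grid containing only a pusher and seven rigid blocks. As in Sokoban, the pusher occupies one cell, pushes one block at a time, and must bring the blocks onto marked storage cells. Three blocks are unit boxes, two are dominoes, and two are large simply connected polyominoes. There are no walls, nothing is created or destroyed, and nothing moves unless it is pushed. The problem is RE-complete even when the whole level is fixed except for the starting column of one box. Earlier undecidability results for block-pushing games use either infinitely many blocks or, as in \textit{Baba is You}, the creation of objects during play.
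\end{abstract}

\section{Introduction}

Puzzles about moving blocks are a standard source of PSPACE-complete problems. Examples include Sokoban \cite{culberson}, sliding blocks \cite{hearn} and Push-1 \cite{push1}, and hardness results for robots that move larger obstacles go back to Wilfong \cite{wilfong} and to Dor and Zwick \cite{dor}. Far fewer games are known to be undecidable. They include Braid \cite{hamilton}, Magic: The Gathering \cite{magic}, Recursed \cite{recursed} and several Mario games \cite{mario}, all of which can create new objects or rooms as play goes on.

Geller \cite{geller} added a block-pushing game to this list. He showed that \textit{Baba is You} becomes undecidable when a finite level is given an infinite, initially empty hallway. His levels rewrite their own rules, duplicate objects, and send the copies down the hallway. Abel and Hendrickson \cite{abel} later obtained undecidability on an $8\times17$ board by allowing unlimited numbers of objects. For Sokoban itself, Culberson \cite{culberson} observed that an infinite extension of his construction, with infinitely many walls and boxes, is undecidable.

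None of these results tells us whether pushing alone can make a finite puzzle undecidable. To ask this, we keep Geller's idea of supplying unlimited empty space and remove every other mechanism.

\begin{definition}\label{def:main}
A \emph{block} is a polyomino, that is, a finite nonempty edge-connected set of cells of $\Z^2$. An instance of \prob{} consists of finitely many disjoint blocks, a further cell holding the \emph{pusher}, and a finite set of \emph{storage cells}. In one move the pusher steps to one of its four neighboring cells. If that cell belongs to a block, the block is translated by the same step, and the move is legal only if the block does not then overlap another block. The instance is \emph{solvable} if some finite sequence of moves makes the union of the blocks equal to the set of storage cells.
\end{definition}

\begin{theorem}\label{thm:main}
There are instances $I_0,I_1,I_2,\dots$ of \prob{} such that:
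\begin{enumerate}
\item each has seven blocks, namely two simply connected polyominoes, two dominoes and three unit boxes;
\item they are identical except for one box, which in $I_n$ starts at $(-200-4n,0)$;
\item the set of $n$ for which $I_n$ is solvable is RE-complete.
\end{enumerate}
In particular, \prob{} is RE-complete, and hence undecidable.
\end{theorem}

It follows that no computable function of $n$ bounds the size of the room needed to solve those $I_n$ that are solvable, since such a bound would allow an exhaustive search. To our knowledge, Theorem~\ref{thm:main} is the first undecidability result for a block-pushing puzzle whose set of pieces is finite and never changes.

In the proof, four blocks form a vehicle in which the pusher is trapped. The pusher can drive it across the plane, but only as a finite program allows. The two distances between the three boxes hold the counters of a counter machine.

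Several ideas are borrowed. Counter machines are used for games in \cite{hamilton}, and a universal machine is used to fix the level in \cite{abel,mario}. Storing numbers in the positions of markers is classical in automata theory \cite{blum}. Using a final condition to rule out earlier cheating appears in \cite{culberson} and is developed in \cite{checkable}.

Section~2 explains the main obstacle and gives an undecidable problem designed to get around it. Section~3 reduces that problem to \prob.

\section{Background}

Throughout, $[a,b]$ is an interval of integers, sums of sets are Minkowski sums, and $S=\{0,1\}^2$. The coordinates of a vector $p$ are its column $p_x$ and its row $p_y$. Rows increase upward.

\subsection{More on pushing blocks}

Empty space does not by itself make ordinary Sokoban undecidable, so Theorem~\ref{thm:main} needs some block larger than a cell.

\begin{proposition}
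The restriction of \prob{} to unit boxes is decidable, even if finitely many cells are fixed walls.
\end{proposition}

\begin{proof}
Suppose there are $k$ boxes. Take a rectangle $Q$, with sides at least $2$, containing the boxes, walls, pusher and storage cells. Choose $k$ well-separated parking cells outside $Q$ and away from its boundary. Given a solution, we imitate everything it does inside $Q$. When it pushes a box out of $Q$, we push that box on to a free parking cell and walk back. When it pushes a box into $Q$, we fetch a parked box and push it in at the same place. We ignore all other events outside $Q$, walking around $Q$ whenever the pusher has to re-enter. This gives a solution that stays within distance $O(k)$ of $Q$, so a finite search suffices.
\end{proof}

The main obstacle to an undecidability proof is that \emph{deleting a block from a legal sequence of moves leaves a legal sequence}: pushes of that block become plain steps. No mechanism can therefore insist that a box be present before it lets the pusher proceed. A machine that measures the distance between two boxes has to guess where they are, and a wrong guess must be exposed by the final position alone.

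\subsection{Formalizing the source problem}

We model this with an automaton that moves objects but cannot see them.

\begin{definition}
A \emph{courier} is a finite directed graph whose vertices are called states. It has a start state $q_0$, a final state $q_f$, and a set of \emph{service states}. Each arc $e$ has a displacement $d_e\in\Z^2$. A configuration consists of a state, a position $z\in\Z^2$, and three distinct cells holding boxes. A step either follows an arc $e$ and adds $d_e$ to $z$, or, in a service state, rearranges within the \emph{window} $z+S$ whatever boxes lie there. The window may be empty.

A \emph{delivery for $n$} is a sequence of steps from
\[
q_0,\quad z=(0,0),\quad\text{boxes at }(-200-4n,0),\ (-100,0),\ (0,0)
\]
to
\[
q_f,\quad z=(1000,0),\quad\text{boxes at }(800,0),\ (900,0),\ (1000,0).
\]
It is \emph{tidy} if at all times the boxes lie in rows $\ge z_y$ and are pairwise at least $99$ columns apart.
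\end{definition}

A two-counter machine has a finite deterministic program and two nonnegative counters, which it can increment, decrement and test for zero. By Minsky's theorem \cite{minsky}, there is such a machine for which the set of $n$ such that it halts from counter values $(n,0)$ is RE-complete. Add a division by four at the start, and clear both counters at the end. We obtain a machine $M$ that halts only with counters $(0,0)$, after at least one step, and for which
\[
A=\{n: M\text{ halts from }(4n,0)\}
\]
is RE-complete.

\begin{lemma}\label{lem:courier}
There is a courier that has a tidy delivery for every $n\in A$ and no delivery for any $n\notin A$. Each of its displacements $d$ satisfies $500\le|d_x|\le2000$ and $|d_y|\le1$.
\end{lemma}

\begin{proof}
An \emph{$(a,b)$-sweep}, for $a,b\ge0$, consists of a service, a move of $100+a$ to the right, a service, a move of $100+b$ to the right, and a third service. A courier can choose $a$ and $b$ by loops of unit moves, while recording their residues modulo $4$ and whether each is zero. Our courier has three phases.
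\begin{enumerate}
\item It remembers an instruction of $M$ and two residues modulo $4$, initially the first instruction and $(0,0)$. It moves any distance left and makes an $(a,b)$-sweep with the remembered residues. It uses the zero tests on $a$ and $b$ to update the instruction and residues by one step of $M$, moves up one row, and repeats. Once the remembered instruction is \textsc{halt}, it moves any distance left, makes a $(0,0)$-sweep, and ends the phase.
\item It makes any number of $(0,0)$-sweeps, each translated by $(1,0)$ from the preceding sweep.
\item It makes one or more $(0,0)$-sweeps, each translated by $(-1,-1)$ from the preceding sweep. The last service state of these sweeps is $q_f$.
\end{enumerate}
This needs only displacements with $|d_x|\le201$ and $|d_y|\le1$. To get the stated bounds, replace each arc by two arcs through a new non-service state, with displacements $d+(1000,0)$ and $(-1000,0)$.

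Suppose $M$ halts after $T$ steps, with counter values $(a_t,b_t)$ after $t$ steps. In sweep $t$ of the first phase, use the positions
\[
(-200-a_t,t),\qquad(-100,t),\qquad(b_t,t).
\]
Then make $1000+T$ sweeps in the second phase and $T$ in the third. For $i=1,2,3$, the $i$th windows of consecutive sweeps overlap, so each service can put its box in the corresponding window of the next sweep. The last sweep puts the boxes on their final cells. This delivery is tidy.

Conversely, take any delivery. Number the sweeps of its first phase $0,\dots,T$, and let sweep $t$ be an $(a_t,b_t)$-sweep. Its windows lie in rows $t$ and $t+1$. The windows of the second phase lie in rows $\ge T$. Working backward from the final position shows that every cell $(x,y)$ in a window of the third phase has $x-y\ge799$, as do the final cells of the boxes.

We claim that before sweep $t\le T$, the boxes are in row $t$, in columns $\le t$, and at least $99$ columns apart. This holds for $t=0$. Assume it for some $t<T$. The windows of sweep $t$ are disjoint, so the sweep moves each box by at most one column. A box left in row $t$ would have $x-y\le1$ and would lie below all later windows of the first two phases. It would never move again and is not on a final cell, which is impossible. So all three boxes rise to row $t+1$. No window can hold two of them, so the $i$th window holds the $i$th box from the left. This proves the claim for $t+1$.

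In particular, $|a_0-4n|\le1$ and $b_0\le1$, so the residues force $(a_0,b_0)=(4n,0)$. For $1\le t<T$, the $i$th windows of sweeps $t-1$ and $t$ share a cell, so $|a_t-a_{t-1}|\le2$ and $|b_t-b_{t-1}|\le2$. By induction, $a_t$ and $b_t$ differ from the true counter values by at most $3$ and agree with them modulo $4$, so they equal them. All zero tests used to update the instruction were therefore correct, and $M$ halts after $T$ steps.
\end{proof}

\section{The reduction}

Fix the courier of Lemma~\ref{lem:courier}. The vehicle that simulates it consists of a \emph{hull}, a \emph{core} fitted inside the hull, and two horizontal dominoes, each in its own chamber of the hull. The pusher lives in the gap between hull and core. Traveling along this gap forces it to move the hull along a prescribed path, and it can finish the path only if the dominoes are not in the way. We use this to test the dominoes, whose relative position records the state of the courier.

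\subsection{Moving the vehicle}

We use \emph{hull coordinates}, which move with the hull, and write $h$ for the actual position of their origin. The cell $c\in\Z^2$ is the unit square with lower left corner $c$.

The core has the shape $C$ of a simple rectilinear polygon with vertices in $10\Z^2$. The hull consists of all cells of a large \emph{outline}, except for the cavity $C+S$ and some \emph{openings} described later. In hull coordinates the core occupies $C+v$, where initially $v\in S$. Pushing the core by a step $\tau$ adds $\tau$ to $v$, and pushing the hull subtracts it.

The four cells $c-v$, for $v\in S$, are the cells around the point $c$. Hence the cavity has two kinds of cells. If the point $c$ is inside the polygon, then the cell $c$ is covered by the core for every $v\in S$, and we call it \emph{interior}. The lattice points on the boundary of the polygon give a closed \emph{track} of cells, one cell wide. We identify the edges and vertices of the polygon with the corresponding cells of the track.

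An edge is \emph{ordinary} if no opening is adjacent to any of its cells. There will be ordinary edges facing all four directions, so $v$ can never leave $S$. An edge is \emph{open} under the following condition, and \emph{closed} otherwise.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
outward normal & up & down & right & left\\ \hline
open when & $v_y=0$ & $v_y=1$ & $v_x=0$ & $v_x=1$\\ \hline
\end{tabular}
\end{center}
A non-vertex cell of the track is uncovered exactly when its edge is open. A convex vertex is uncovered when at least one of its edges is open, and a reflex vertex when both are.

We say that the pusher is \emph{at} a vertex if it stands on that cell \emph{and both edges there are open}. This determines $v$. A \emph{tip} is an edge with two convex ends.

\begin{lemma}\label{lem:track}
Consider only the hull and core, and let the pusher be at one end of an edge $e$.
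\begin{enumerate}
\item[(a)] Let $e$ be ordinary. If the pusher steps along $e$, it stays on $e$ until it is next at an end of $e$. If that is the same end, the hull is where it was. If it is the other end, the hull has moved one step in the direction of travel when $e$ is a tip, and has not moved otherwise. The pusher can reach the other end with at most one push.
\item[(b)] Let $e$ be an upward-facing tip whose only opening is a passage of width one, leading up from its midpoint to an otherwise closed chamber of the hull. Then the conclusions of (a) hold, except that the pusher may also visit the passage and chamber, and the hull ends up an additional $m\ge0$ rows lower. Both $m=0$ and $m=1$ are possible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu$ be the outward normal of $e$. A push perpendicular to $e$ moves either the hull by $\nu$ or the core by $-\nu$. Since $e$ is open, either would take $v$ out of $S$. So $e$ stays open, and the pusher can leave it only through an end whose other edge is also open.

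A push parallel to $e$ acts on the hull at a convex end and on the core at a reflex end. It is legal exactly when the next edge is closed, and it opens that edge. If $e$ has one convex and one reflex end, its two neighbors face the same way. Both are then open, and no push is possible.

Otherwise the neighbors face opposite ways, exactly one is open, and each push exchanges their roles. On a tip only the hull is pushed, so its position is determined by $v$, and opening the far neighbor moves it one step in the direction of travel. On an edge with two reflex ends, only the core is pushed.

(b) As before, the pusher can leave only when it is at an end of $e$, where $v$ is prescribed. In the meantime it touches the core only from above, so the core can only move down, say by $m$ rows. To get $m=1$, push the hull down once from inside the chamber, descend the passage, and push the core down once.
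\end{proof}

In hull coordinates the pusher moves at most one cell at a time. By the first paragraph of the proof, it cannot pass through an end of an ordinary edge without being at that vertex. Thus, on a stretch of ordinary edges, the position of the hull is determined by the vertex the pusher has reached, however often the pusher turns back. A \emph{crossing} of such a stretch is a period that begins with the pusher at one end, finishes with it at the other end, and has it inside the stretch in between.

We also need places where the vehicle can move freely. A \emph{lounge} is made by putting a T-shaped knob, $30$ wide and $20$ high, on an upward-facing side of the core. We clear from the hull a rectangle resting on that side and containing the knob with a margin of $20$. We also clear one cell in the middle of the rectangle's left wall, which gives the pusher a hull floor to push on. For every $v$, the pusher in a lounge can reach faces of both blocks in all four directions. It can therefore move hull and core in any order that keeps $v$ in $S$ and hits no other block.

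\subsection{Testing positions}

We attach \emph{teeth} to the core to create tips; see Figure~\ref{fig:parts}. A plain tooth is a bar of thickness $10$, whose free end is a tip. A \emph{hook} is a horizontal tooth with an extra $10\times10$ square below its free end. A \emph{hammer} has extra squares both below and above its free end. Different teeth do not touch. We use the following stretches of ordinary edges.
\begin{itemize}
\item A \emph{well} is a rectangular notch in the top of the core with $70$ teeth on each wall. The highest tooth on the right wall is a hook. In a well of \emph{type 1} the lowest tooth on the right wall is a hammer, and in a well of \emph{type 2} the lowest tooth on the left wall is a hammer. All other teeth are plain.
\item The \emph{ramp} consists of ten plain teeth pointing up, then a rising wall with forty plain teeth pointing left, then a plateau with ten plain teeth pointing up. It begins at the foot of its first tooth and ends at the foot of a tall \emph{mast}.
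\item The \emph{lock} is a notch with $200$ plain teeth on each wall.
\end{itemize}

\begin{figure}[ht]
\begin{verbatim}
        ##.........##      ##.........##      .............#
        ##.........##      ##.........##      .............#
        #####...#####      #####...#####      .............#
        ##......#..##      ##......#..##      .........#.#.#
        ##.........##      ##.........##      .......#######
        #####...#####      #####...#####      ......########
        ##.........##      ##.........##      .......#######
        ##......#..##      ##..#......##      ......########
        #####...#####      #####...#####      .......#######
        ##......#..##      ##..#......##      ......########
        ##.........##      ##.........##      .#.#...#######
        #############      #############      ##############
\end{verbatim}
\caption{Wells of types 1 and 2, and the ramp with the mast. Each \texttt{\#} is a $10\times10$ square of the core. Most plain teeth are omitted and the mast is shortened.}\label{fig:parts}
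\end{figure}

By Lemma~\ref{lem:track}, we find the motion of the hull in a left-to-right crossing by listing the tips in order. Writing $\mU,\mD,\mL,\mR$ for the four steps, we get
\[
\begin{array}{ll@{\qquad}ll}
\text{type 1:}&\mD^{70}\,(\mL\mU\mR)\,\mU^{68}\,(\mL\mU),&
\text{ramp:}&\mR^{10}\,\mU^{40}\,\mR^{10},\\[2pt]
\text{type 2:}&\mD^{69}\,(\mR\mD\mL)\,\mU^{69}\,(\mL\mU),&
\text{lock:}&\mD^{200}\,\mU^{200}.
\end{array}
\]
The \emph{base} of a crossing, in either direction, is the value of $h$ when the pusher is at the left end. Consider a stationary point whose hull coordinates are $p$ at that moment. During the crossing its hull coordinates run through exactly the set $p+\Gamma_k$, where $k=1,2$ for the wells, $k=3$ for the ramp, and
\begin{align*}
\Gamma_1&=(\{0\}\times[0,70])\cup(\{1\}\times[0,1])\cup(\{1\}\times[69,70]),\\
\Gamma_2&=(\{0\}\times[0,70])\cup(\{1\}\times[0,1])\cup(\{-1\}\times[69,70]),\\
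\Gamma_3&=([-10,0]\times\{0\})\cup(\{-10\}\times[-40,0])\cup([-20,-10]\times\{-40\}).
\end{align*}

For $j\in\{1,2\}$ and $k\in\{1,2,3\}$ we will choose a finite set $D_j^k\subset\Z^2$, whose points are the \emph{pads of type $k$} for domino $j$. They will satisfy these conditions:
\begin{itemize}
\item Pads of types 1 and 2 lie in rows $[-1,2]$, and pads of type 3 lie in row $-20$.
\item Two pads for the same domino are at least $500$ columns apart, unless they are a vertically adjacent pair of type 1.
\item All pads lie in columns $[500,X-500]$, for some integer $X$.
\end{itemize}
Call $[0,X]\times[-25,5]$ the \emph{band}, and put
\[
\Omega_j=([0,X]\times[-25,5])\ \cup\ \bigcup_{k=1}^3(D_j^k+\Gamma_k).
\]
Domino $j$ lies in \emph{hall $j$}, which is the opening $o_j+\Omega_j+\{(0,0),(1,0)\}$ for a fixed offset $o_j$. The only entrance is a vertical passage of width one ending below $o_j+(0,-25)$, which the domino cannot enter.

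Let $o_j+p_j$ be the left cell of domino $j$ in hull coordinates. The domino fits in its hall exactly when $p_j\in\Omega_j$. We put $t_j=h+p_j$, which changes only when that domino is pushed. Since $\Omega_j$ lies in rows $[-60,72]$,
\begin{equation}\label{eq:height}
\text{while either domino is stationary, $h_y$ varies by at most $132$.}
\end{equation}

\begin{lemma}\label{lem:pads}
We have $p+\Gamma_k\subseteq\Omega_j$ if and only if $p\in D_j^k$.
\end{lemma}

\begin{proof}
One direction holds by definition. For the other, suppose $p+\Gamma_k\subseteq\Omega_j$.

Let $k\in\{1,2\}$. Since $p_y\ge-60$, the top five rows of $p+\Gamma_k$ lie above the band, within one component of that part of $\Omega_j$. This component comes from one pad or from an adjacent pair. It consists of a long column with two or three extra points on one side of its top. The five-point column of our set must lie in the long column. The side of the extra points then forces the type to be $k$, and their rows force $p$ to be a pad.

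The set $p+\Gamma_3$ contains two horizontal runs of eleven points, forty rows apart. Such runs occur in $\Omega_j$ only in the band and in row $-60$. The band has $31$ rows, so the lower run is in row $-60$. Each run there has exactly eleven points and comes from a pad of type 3, which must be $p$.
\end{proof}

Thus the dominoes permit a crossing of type $k$ with base $b$ exactly when
\[
(t_1-b,\ t_2-b)\in D_1^k\times D_2^k.
\]
We call the elements of $D_1^k\times D_2^k$ the \emph{$k$-pairs}, and say that the crossing \emph{uses} the displayed pair.

For $k=1,2$, \emph{station $k$} consists of two wells of type $k$ side by side. The edge between them is an upward-facing tip, and the entrance to hall $k$ rises from its midpoint. From left to right, a well moves the hull a net step left and this tip moves it a step right. By Lemma~\ref{lem:track}, if the pusher enters a station by a crossing with base $b$, then it next leaves, through either well, by a crossing with base
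\begin{equation}\label{eq:base}
b-(0,m)\qquad\text{for some }m\ge0.
\end{equation}
In between, it can touch domino $k$ but not the other domino.

\subsection{Storing the state}

The \emph{code} of a position is $t_2-t_1=p_2-p_1$. Moving the hull does not change it. The code of a pair of pads is likewise the second minus the first.

Give each state $q$ and each arc $e$ of the courier its own vector, $u_q$ or $u_e$, of the form $(10^4i,0)$ with $i\ge1$. Put $u'_e=u_e-d_e$. The vectors $u_q,u_e,u'_e$ are the \emph{valid codes}. Their columns are positive and pairwise at least $500$ apart. Let $N$ be the largest of these columns. The valid codes are partitioned into the classes
\[
V_q=\{u_q\}\cup\{u_e:e\text{ leaves }q\}\cup\{u'_e:e\text{ enters }q\}.
\]
Any code in $V_q$ represents the state $q$. Station 2 will change the code within a class, and station 1 will change $u_e$ to $u'_e$.

Give each state, each arc, and one extra symbol $*$ its own number $x_\alpha$ of the form $10N\cdot2^i$ with $i\ge0$. Let $X=10N+\max_\alpha x_\alpha$. The pads are as follows, and they satisfy the three conditions above.
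\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|}
\hline
type & owner & pads for domino 1 & pads for domino 2\\ \hline\hline
1 & each arc $e$ & $(x_e,0)-u_e$ and $(x_e,1)-u'_e$ & $(x_e,0)$ and $(x_e,1)$\\ \hline
2 & each state $q$ & $(x_q,0)$ & $(x_q,0)+u$, for $u\in V_q$\\ \hline
3 & $*$ & $(x_*,-20)$ & $(x_*,-20)+u_q$, for service states $q$\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:codes}
The pairs with valid codes are exactly the following:
\begin{itemize}
\item for each arc $e$, the $1$-pair $\big((x_e,0)-u_e,(x_e,0)\big)$ with code $u_e$, and the $1$-pair $\big((x_e,1)-u'_e,(x_e,1)\big)$ with code $u'_e$;
\item for each state $q$ and each $u\in V_q$, the $2$-pair $\big((x_q,0),(x_q,0)+u\big)$;
\item all $3$-pairs.
\end{itemize}
An invalid code belongs to at most one pair, counting all three types together.
\end{lemma}

\begin{proof}
Suppose the pads of a pair have different owners $\alpha$ and $\beta$. The column of its code is within $N$ of $x_\beta-x_\alpha$. These differences are nonzero multiples of $10N$, and they are distinct for distinct ordered pairs $(\alpha,\beta)$. So the code is invalid and determines both owners and the type. For type 2, the first pad is then known, and hence so is the second. For type 1, the column of the second pad is known. This gives the column of the first pad, which determines that pad and hence the second.

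The only unlisted pairs with a single owner are two for each arc $e$, with codes $u_e+(0,1)$ and $u'_e-(0,1)$. Since valid codes lie in distinct columns, these codes are invalid and distinct. Their columns are in $[1,N]$, so they also differ from the codes in the previous paragraph.
\end{proof}

\subsection{Constructing the level}

The core is a long horizontal slab, thick enough to hold its notches. Along its top, from left to right, we place
\[
\text{the lock, station 1, a lounge, station 2, a lounge, the ramp, the mast.}
\]
Each hall has its lowest row $100$ above the top of the slab, and extends to the right from its entrance. We space the parts widely enough that each hall ends well before the next part begins.

The mast is $10$ wide and $1000$ high, and its right side continues down to the bottom of the slab. Its upper left vertex is the origin of the hull coordinates. The ramp therefore ends at the reflex vertex $\kappa=(0,-1000)$.

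The outline of the hull is the union of two rectangles. One is the \emph{sleeve} $[-30,12]\times[-1000,2]$ around the mast. The other lies below row $-500$ and contains the rest of the cavity, the lounges and the halls with a margin of $10$.

Two openings remain; see Figure~\ref{fig:head}. The \emph{mouth} consists of the cells $(11,-2)$ and $(12,-2)$, and it is the only connection to the outside. To define the other, put
\[
W_0=(-4,-1)+S,\qquad W=W_0-(20,40)=(-24,-41)+S.
\]
The \emph{bay} is the opening
\[
\{(-1,0),(-2,0)\}\ \cup\ (W_0+\Gamma_3)\ \cup\ ([-26,-21]\times[-43,-38]).
\]

\begin{figure}[ht]
\begin{verbatim}
       rows 2, 1     HHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHHH
               0     HHHHHHHHHHHHHHHH..........oo.............HH
              -1     HHHHHHHHHHHHHHHH..........ooHH.##########HH
              -2     HHHHHHHHHHHHHHHH..HHHHHHHHHHHH.##########..
       -3 to -37     HHHHHHHHHHHHHHHH..HHHHHHHHHHHH.##########HH
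        -38, -39     HHHH......HHHHHH..HHHHHHHHHHHH.##########HH
        -40, -41     HHHH..ww..........HHHHHHHHHHHH.##########HH
        -42, -43     HHHH......HHHHHHHHHHHHHHHHHHHH.##########HH
             -44     HHHHHHHHHHHHHHHHHHHHHHHHHHHHHH.##########HH
\end{verbatim}
\caption{The top of the mast for $v=(1,0)$, in columns $-30$ to $12$, with identical rows drawn once. The hull is \texttt{H} and the core is \texttt{\#}. The empty cells marked \texttt{o} form $W_0$, and those marked \texttt{w} form $W$.}\label{fig:head}
\end{figure}

The cavity is simply connected. The lounges, the halls with their entrances, and the bay are mutually separated simply connected pockets, each attached to the cavity along one stretch. The mouth joins this region to the outside once. Hence the hull, like the core, is a simply connected polyomino.

The position of the courier is represented by
\[
z=t_1+(-x_*-4,\ 19).
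\]
When the pusher has crossed the ramp to $\kappa$, we have $p_1=(x_*-20,-60)$, and so
\begin{equation}\label{eq:window}
h+W=z+S.
\end{equation}

Say that the vehicle is \emph{parked at $(q,z)$} if it represents $z$, its code is $u_q$, $p_1=(2N,0)$, and $v=(0,0)$. This determines the positions of its four blocks. In $I_n$ the vehicle starts parked at $(q_0,(0,0))$, the pusher starts in the right lounge, and the boxes start at $(-200-4n,0)$, $(-100,0)$ and $(0,0)$. The top of the hull is then in row $-17$ of the plane, below the boxes.

The storage cells are the cells of the vehicle parked at $(q_f,(1000,0))$, together with $(800,0)$, $(900,0)$ and $(1000,0)$. They can be covered in only one way. Indeed, they form six components: three single cells, two dominoes, and one large component. The boxes must cover the single cells, and the dominoes must then cover the two-cell components. The hull has the same bounding box as the large component, which fixes the hull and then the core.

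\subsection{Proof of reduction}

We show that $I_n$ is solvable exactly when $n\in A$.

\begin{lemma}\label{lem:complete}
If there is a tidy delivery for $n$, then $I_n$ is solvable.
\end{lemma}

\begin{proof}
We simulate each step of the delivery, starting and ending with the vehicle parked at the courier's state and position, and with the pusher in the right lounge. Whenever $p_1$ is in a row $\ge-1$, the top of the hull is at least $16$ rows below $z$, so by tidiness the boxes are out of the way. Subject to this, the pusher in a lounge can move the hull along any path that keeps $p_1$ and $p_2$ in the band. In particular, it can line up any $1$-pair or $2$-pair with the current code, set $v$ by pushing the core, and walk to the adjacent well.

To follow an arc $e$ from $q$ to $q'$, the pusher does the following.
\begin{enumerate}
\item It enters station 2 using the pair with code $u_q$. It pushes domino 2 through the band until the code is $u_e$, and leaves for the left lounge with $m=0$.
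\item It enters station 1 using the pair $\big((x_e,0)-u_e,(x_e,0)\big)$. It pushes domino 1 by $d_e$, and returns to the left lounge with $m=1$. The outward crossing uses the pair $\big((x_e,1)-u'_e,(x_e,1)\big)$.
\item It enters station 2 using the pair with code $u'_e$. It pushes domino 2 until the code is $u_{q'}$, leaves for the right lounge with $m=0$, and parks.
\end{enumerate}
The band leaves room to walk around the dominoes during these pushes. Lemmas~\ref{lem:track} and~\ref{lem:pads} show that all the crossings are possible. The value of $z$ has increased by $d_e$.

Now consider a service in state $q$. If it changes nothing, we skip it. Otherwise exactly one box lies in $z+S$. Working from the right lounge, the pusher moves the vehicle around this stationary box. It first moves the hull horizontally until the box is in column $13$ of the hull coordinates, just to the right of the sleeve. It then makes the hull coordinates of the box descend to $(13,-2)$ and follow the path
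\[
(13,-2)\to(10,-2)\to(10,0)\to(-3,0).
\]
Between pushes of the hull it pushes the core as needed to keep $v$ in $S$. It keeps $v_x=0$ while the box climbs the right side of the mast, sets $v=(0,0)$ when the box is at $(10,0)$, and keeps $v_y=0$ while the box passes along the top. Finally it adjusts the hull so that $p_1=(x_*,-20)$, which moves the box within $W_0$. Both $p_j$ stay in rows $[-22,0]$ of the band throughout.

Since $q$ is a service state, the dominoes now form a $3$-pair. The pusher crosses the ramp, during which the box passes through $W_0+\Gamma_3$ to $W$. The pusher then walks up the left side of the mast and into the bay. There is a margin of two cells around $W$, so it can push the box to any cell of $W$. By \eqref{eq:window}, this performs the service. It returns across the ramp, which brings the box back to $W_0$, releases the box by reversing the path above, and parks.

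During this procedure the box stays in hull columns $[-24,13]$. The other two boxes are at least $99$ columns from it and in hull rows $\ge-41$, so they never meet the hull. After the last step, the blocks cover the storage cells.
\end{proof}

For the converse, fix a solution of $I_n$. Deleting the boxes leaves a legal sequence of moves, so the restrictions in Lemma~\ref{lem:track} and in \eqref{eq:base} apply whatever the boxes do.

First, the pusher never leaves the vehicle. It cannot cross the lock, by \eqref{eq:height}. In the other direction, it can pass $\kappa$ only after crossing the ramp. At that point $v=(1,0)$, and each $p_j$ is at the left end of a run of $\Omega_j$ in row $-60$. Beyond $\kappa$ lies the \emph{loft}, which consists of the bay and the cells
\[
(\{0\}\times[-999,0])\cup([0,10]\times\{0\}).
\]
From the loft, the core could only be pushed right or down, and either push would take $v$ out of $S$. So would pushing the hull left. The dominoes stop the hull from moving right, up or down. Thus neither block moves while the pusher is in the loft. The right side of the mast stays closed, and $\kappa$ is the only exit.

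A \emph{visit} to a station lasts from the start of an inward crossing of one of its wells to the end of the next outward crossing. An \emph{excursion} lasts from the start of a crossing of the ramp toward $\kappa$ to the end of the next crossing back. Throughout a visit or excursion, some $p_j$ is within $20$ columns of a pad. This is false in the final position, so every visit and excursion is completed. Domino $k$ is pushed only during visits to station $k$.

\begin{lemma}\label{lem:boxes}
Boxes are pushed only during excursions. The net effect of an excursion on the boxes is a rearrangement within $z+S$.
\end{lemma}

\begin{proof}
We begin with an observation. Suppose a box is not pushed during a crossing of the ramp, in either direction, and occupies a loft cell $c$ when the pusher is at $\kappa$. Then $c\in W$. To see this, note that $c+(20,40)+\Gamma_3$ contains no hull cell and no interior cell. It includes the ten cells to the right of $c$, and the forty cells above the last of those. The ten cells force $c$ to lie in row $0$, or in the bay in row $-1$, $-40$ or $-41$. The forty cells exclude rows $0$ and $-1$, because row $1$ of the sleeve belongs to the hull. In the other two rows they force $c+(10,0)$ into column $-14$ or $-13$, so $c\in W$.

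Next we claim that no box ever has hull coordinates $(0,-200)$ or $(10,-200)$. Suppose one does, and consider the play up to the first such moment. Until then, every box inside the outline is in the mouth, the bay, or the track above row $-200$. So the pusher touches boxes only from the loft, and those boxes are in the loft too.

Within one excursion, hull and core have the same positions whenever the pusher is in the loft. By the observation, the boxes in the loft start in $W$. Pushes keep them in the bay or in row $0$, since a box at $(0,0)$ could be pushed down only from the hull cell $(0,1)$. Therefore no box on a side of the mast below row $0$ is pushed.

The offending box thus passed along one side of the mast, from its last time in row $-3$ until it reached row $-200$, without being pushed. The hull rose by $197$ during this period. It made no horizontal move, since one direction would hit the box and the other would take $v$ out of $S$. So no well of a station was crossed, the pusher had access to at most one hall, and some domino was stationary. This contradicts \eqref{eq:height} and proves the claim.

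The description above therefore holds for the whole solution. In each excursion, only the boxes in the loft are pushed, and they remain in the loft. Applying the observation to both crossings shows that they start and finish in $W$. Equation~\eqref{eq:window} completes the proof.
\end{proof}

\begin{lemma}\label{lem:sound}
If $I_n$ is solvable, then there is a delivery for $n$.
\end{lemma}

\begin{proof}
List the visits and excursions of a solution in order. Between them, the code, the vector $z$ and the boxes do not change. The first and last codes are $u_{q_0}$ and $u_{q_f}$, which are valid.

Suppose a visit ends with an invalid code. By Lemma~\ref{lem:codes}, the next item on the list must be a visit to the same station, entered using exactly the pair that was used to leave. We can therefore divide the list into single excursions and groups of consecutive visits to one station, each beginning and ending with a valid code. Within a group at station $k$, only domino $k$ moves. By \eqref{eq:base}, the pads used by the other domino all lie in one column, and their rows never decrease.

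For a group at station 2, this column is $x_q$ for some state $q$. By Lemma~\ref{lem:codes}, the first and last codes both lie in $V_q$. Domino 1 does not move. So neither the represented state nor $z$ changes.

For a group at station 1, the column is $x_e$ for some arc $e$. The two pairs with valid codes that use this column have code $u_e$, in row $0$, and code $u'_e$, in row $1$. Since the row never decreases, the code either stays the same or changes from $u_e$ to $u'_e$. Domino 2 does not move. In the first case $t_1$ is unchanged. In the second, $t_1$ and $z$ increase by $u_e-u'_e=d_e$, and the represented state moves forward along $e$.

An excursion uses a $3$-pair, so it takes place in a service state. It moves neither domino, and by Lemma~\ref{lem:boxes} it rearranges the boxes within $z+S$.

Every group or excursion thus either changes nothing or performs one step of the courier. The starting position and the storage cells make this sequence of steps a delivery for $n$.
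\end{proof}

Lemmas~\ref{lem:courier}, \ref{lem:complete} and~\ref{lem:sound} show that $I_n$ is solvable if and only if $n\in A$. The level depends on $n$ only through the starting cell of one box. Finally, \prob{} is in RE, since we can enumerate all finite sequences of moves. This proves Theorem~\ref{thm:main}.

\section{Conclusion}

On an empty plane, Sokoban's pushing rule and storage goal are undecidable with seven polyominoes of fixed shapes. With unit boxes alone they are decidable. We do not know the least number of blocks that gives undecidability, or whether rectangular blocks suffice.

Three features of the model are used in an essential way, and each suggests a further question. The vehicle relies on the pusher being unable to move two blocks at once, so the proof does not cover the chain pushes of \textit{Baba is You}. Missed boxes are detected by the storage condition, so it does not cover the goal of reaching an exit. Lastly, the counters grow horizontally while the computation advances vertically, so both dimensions must be unbounded. It would be interesting to know whether pushing finitely many polyominoes is decidable in Geller's original setting, a finite level with one infinite hallway of bounded height.

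\end{document}
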